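# Complex Structure Hurts Without Overfitting: The Exact Limits of Multi-Order Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure regularization (SR) decoding labels a sentence by multiplying the probabilities of overlapping tag $n$-grams of several orders. It was proposed as a remedy for overfitting. We ask what this rule, and any other way of combining orders, can guarantee when every model is exact. With $q$ tags, top order $k$ and mean order $\bar k$, the worst-case ratio of its tag error to the Bayes error is $(1+o(1))L/\ln L$, where $L=\bar k\ln(qk)$. For a fixed tag set, SR decoding thus lowers the ratio only from about $k$ to about $k/2$. We then determine all accuracy profiles that one decoder can guarantee on all windows of positions at once. On chains they are exactly the dual feasible functions of bin packing. If windows may have two gaps, they are exactly the profiles attained by drawing from the complex model and letting the simple model overrule the draw above a random confidence threshold. A uniform threshold is within a factor $3/2$ of the Bayes error on every window, which is optimal.

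## 1 Introduction

A sequence labeler can predict one tag per position, or it can predict overlapping blocks of $k$ tags and reconcile them in decoding. Sun et al. [1] observed that accuracy often falls as $k$ grows. They attributed the fall to overfitting and proposed *structure regularization decoding*, in which separately trained low-order models take part in decoding the high-order model.

Their theory bounds the generalization error of a model trained on disjoint pieces of the samples. It does not analyze the rule that combines overlapping models, and any error caused by that rule remains however much data is available. We therefore ask: **if the models of all orders are exact, how well can a single output serve all of them, and how close does SR decoding come?**

Two elementary decoders set a baseline. Taking the most probable tag at each position, or drawing one labeling from the posterior, gives at most twice the Bayes error on every window. We show that SR decoding has no constant guarantee, and we find the best possible guarantees. Our contributions fall into two groups:

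- **For SR decoding**, we determine the worst-case risk ratio, including its leading constant, for every weighting of the orders (Theorem 3). No weighting keeps the ratio bounded as the order or the tag set grows.
- **For arbitrary decoders**, we characterize the attainable guarantees on acyclic structures (Theorem 5) and on general structures (Theorem 8). The factor 2 improves to the optimal $3/2$ (Corollary 9). We also show that acyclic structures are exactly those on which $r$ labelings can always cover every pattern of probability above $1/(r+1)$ (Theorem 6).

Section 2 describes the decoders and Section 3 states the results. Section 4 gives examples, Section 5 discusses earlier work, and Section 6 concludes. The proofs are in Appendix A.

## 2 Multi-Order Decoding

Fix an input sentence. Let $Y\in\mathcal Y^n$ be its gold labeling and $p$ the conditional law of $Y$, where $|\mathcal Y|=q\ge2$. A *window* is a nonempty set $W\subseteq[n]=\{1,\dots,n\}$, and a *pattern* on $W$ is an element of $\mathcal Y^W$. We write $p_W$ for the law of $Y_W$ and abbreviate $p_W(y_W)$ to $p_W(y)$. Let $y_t^*$ be a most probable tag at position $t$, and put $b_t=1-p_t(y_t^*)$.

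### 2.1 Product Decoding

Let $\mathcal W_j$ be the list of order-$j$ windows $[a,a+j-1]\cap[n]$, for $a=2-j,\dots,n$. The truncation corresponds to padding the sentence, and each position lies in exactly $j$ members of the list.

Take $k\ge2$ and weights $w_1,\dots,w_k\ge0$ with sum 1 and $w_k>0$. The *product decoder* returns a minimizer of

$$
S(y)=\sum_{j:\,w_j>0}w_j\sum_{W\in\mathcal W_j}\ln\frac1{p_W(y)}. \tag{1}
$$

Its *mean order* is $\bar k=\sum_j jw_j$. The plain order-$k$ decoder has $w_k=1$. By SR decoding we mean the product of one model of each order, so that $w_j=1/k$ and $\bar k=(k+1)/2$. One can also read [1] as counting a simple tag once for each complex tag containing it. This only changes the weights, and our results cover all weights.

### 2.2 Threshold Decoding for General Structures

Let $G:[0,1/2]\to[0,1]$ be nondecreasing.

> **Algorithm 1: Threshold decoding**
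> 1. Draw a labeling $\tilde Y$ from the complex model.
> 2. Independently draw one number $U$, uniform on $[0,1]$.
> 3. At each position $t$, output $y^*_t$ if $b_t<1/2$ and $G(b_t)<U$. Otherwise output $\tilde Y_t$.

We only need $\tilde Y_W$ to have law $p_W$ on the windows of interest. For windows of order at most $k$, it suffices to draw each tag conditionally on the preceding $k-1$ tags. No Viterbi search is involved.

The choice $G(b)=2b$ is *uniform threshold decoding*. It picks $\tau$ uniformly in $[1/2,1]$ and imposes every tag whose unigram probability exceeds $\tau$.

### 2.3 Quota Decoding for Chains and Hierarchies

Call a family $\mathcal W$ of windows *acyclic* if the positions can be numbered so that, for every $t$, the sets $W\cap[t]$ with $t\in W\in\mathcal W$ are nested. This is the standard notion of $\beta$-acyclicity. Examples are all intervals of a chain, all subtrees below the nodes of a fixed rooted tree, and all downward paths in such a tree.

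Let $\Gamma:[0,1]\to[0,1]$ be *superadditive*, meaning that $\Gamma(x)+\Gamma(x')\le\Gamma(x+x')$ whenever $x+x'\le1$. The decoder builds a labeling for each point of $[0,1)$ and returns the labeling of a uniformly random point.

> **Algorithm 2: Quota decoding.** For $t=1,\dots,n$:
> 1. Let $V_1\supset\dots\supset V_s$ be the distinct sets $W\cap[t-1]$ with $t\in W\in\mathcal W$.
> 2. For $i=1,\dots,s$, for each pattern $v$ on $V_i$ and each tag $c$, consider the points that show $v$. Give tag $c$ at position $t$ to still untagged ones, until those carrying $c$ have measure exactly $\Gamma(\mathbb P(Y_{V_i}=v,\,Y_t=c))$.
> 3. Tag the remaining points arbitrarily at position $t$.

Lemma 4 shows that step 2 can always be carried out.

## 3 Theoretical Analysis: Structure Complexity vs. Decoding Risk

### 3.1 Problem Settings

A decoder may use $p$ and private randomness. Its output $\hat Y$ may be any element of $\mathcal Y^n$ and is independent of $Y$. For a window $W$, put

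$$
e_W=\mathbb P(\hat Y_W\ne Y_W),\qquad m_W=\max_u p_W(u).
$$

The Bayes error on $W$ is $1-m_W$. The *order-$j$ risk* of a labeling is $R_j(y)=\sum_{W\in\mathcal W_j}(1-p_W(y))$. In particular, $R_1$ is the expected number of wrong tags, and its minimum is $B=\sum_t b_t$.

**Definition 1 (Risk ratio).** *$\rho(w,q)$ is the supremum of $R_1(\hat y)/B$ over all $n$, all $p$ with $B>0$, and all minimizers $\hat y$ of (1).*

Overlapping windows may prefer incompatible patterns, so no decoder is always optimal on all of them. We measure a decoder by the fraction of the Bayes accuracy that it keeps.

**Definition 2 (Attainable profile).** *A profile is a nondecreasing $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$. It is attainable on a family $\mathcal W$ if, for every finite tag set and every $p$, some decoder satisfies*

$$
1-e_W\ \ge\ \gamma(m_W)\,m_W\qquad\text{for all }W\in\mathcal W. \tag{2}
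$$

### 3.2 Risk of Structure Regularization Decoding

**Theorem 3 (Risk vs. order).** *Let $L=\bar k\ln(qk)$. As $qk\to\infty$, uniformly over the weights,*

$$
\rho(w,q)=(1+o(1))\,\frac{L}{\ln L}.
$$

*The same holds if $p$ is required to be strictly positive.*

See Appendix A for the proof.

For fixed $q$, the plain order-$k$ decoder has $\rho\sim k$, and SR decoding has $\rho\sim k/2$. So the simple models help even when nothing is estimated, but they gain only a factor 2.

More weight on the simple models does not remove the problem, because $L\ge\ln(qk)$ always. Even for bigram and trigram models, the ratio is unbounded as the tag set grows.

### 3.3 Guarantees on Acyclic Structures

**Lemma 4 (Quotas can be met).** *Let $\mathcal W$ be acyclic and $\Gamma$ superadditive. Then Algorithm 2 is well defined, and*

$$
\mathbb P(\hat Y_W=u)\ge\Gamma(p_W(u))
$$

*for all $W\in\mathcal W$ and all patterns $u$. If the values of $\Gamma$ are multiples of $1/r$, then $\hat Y$ can be taken uniform on a list of $r$ labelings.*

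The lemma gives the sufficiency half of our first characterization.

**Theorem 5 (Guarantees vs. acyclic structure).** *For a profile $\gamma$, the following are equivalent.*

*(a) $\gamma$ is attainable on every acyclic family.*

*(b) For every $n$, $\gamma$ is attainable on the family of all intervals of $[n]$.*

*(c) $\sum_i\gamma(x_i)\le1$ for all finite sequences of nonnegative $x_i$ with $\sum_i x_i\le1$.*

The proof is in Appendix A.

Condition (c) defines the *dual feasible functions* used in bin packing [9]. It says that the only obstacle on a chain is competition among mutually exclusive patterns. The sentence length and the number of orders cost nothing further.

The integral part of Lemma 4 yields a deterministic statement, and this statement singles out the acyclic families.

**Theorem 6 (List size vs. structure).** *A family $\mathcal W$ is acyclic if and only if the following holds. For every finite tag set, every $p$ and every $r\ge1$, there are $r$ labelings such that each pattern $u$ on each $W\in\mathcal W$ with $p_W(u)>1/(r+1)$ occurs in one of them.*

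The proof is in Appendix A.

The threshold is sharp, as $r+1$ equally likely tags show. Sun et al. prune to five tags per position, which leaves up to $5^n$ labelings. By Theorem 6, five labelings already contain every tag $n$-gram of probability above $1/6$, at every position and of every order.

### 3.4 Guarantees on General Structures

**Lemma 7 (Effect of the threshold).** *In Algorithm 1, a pattern of probability $x\le1/2$ is output with probability at least $xG(x)$. A pattern of probability $1-x>1/2$ is output with probability at least $1-xG(x)$.*

This lemma assumes nothing about the windows. The next theorem shows that, without such assumptions, no other decoder has a better profile.

**Theorem 8 (Guarantees vs. general structure).** *For a profile $\gamma$, the following are equivalent.*

*(a) $\gamma$ is attainable on every family.*

*(b) $\gamma$ is attainable on every family whose windows are unions of at most three intervals.*

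*(c) For all $0<s\le x\le1/2$,*

$$
\gamma(s)\le s\qquad\text{and}\qquad \frac xs\,\gamma(s)+\gamma(1-x)\le1. \tag{3}
$$

*(d) For some $G$, Algorithm 1 with $\tilde Y\sim p$ satisfies (2) for all $p$ and all windows.*

The proofs of Lemma 7 and Theorem 8 are in Appendix A.

Theorem 8 supports the idea behind [1] in a precise sense: every profile that is attainable on all structures is obtained by letting the simplest model correct the complex one.

The theorem also separates chains from general structures. On intervals, one decoder can keep half of the Bayes accuracy whenever $m_W>1/3$, and all of it whenever $m_W>2/3$. Once two gaps are allowed, the fraction that can be guaranteed just above $1/3$ drops to about $1/3$.

**Corollary 9 (Optimal factor).** *Uniform threshold decoding satisfies*

$$
e_W\le\tfrac32(1-m_W)\qquad\text{for every window }W.
$$

*No decoder guarantees a smaller constant, even for the two bigrams of a three-word sentence. No deterministic decoder guarantees a constant below 2.*

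*Suppose the models are estimated, the law of $\tilde Y_W$ is within total variation $\delta$ of $p_W$, and every unigram probability in $W$ is accurate to within $\delta$. Then $e_W\le\frac32(1-m_W)+5\delta$.*

The proof is in Appendix A.

Summing over windows, one output is within $3/2$ of optimal in expectation for the Hamming loss, every $n$-gram loss, the whole-sentence loss, and all their nonnegative combinations. The last part of the corollary allows separately trained models that disagree with each other.

## 4 Examples

The values in this section are computed from explicit distributions, in the limit $n\to\infty$.

### 4.1 A First-Order Markov Chain

With probability $\varepsilon$, let all tags be 0. Otherwise let the first $\varphi n$ tags be independent and uniform over the $q-1$ nonzero tags, and let the rest be 1. This is a first-order Markov chain.

A labeling of finite cost in (1) is either the zero labeling or one of the second kind. Their costs per position tend to

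$$
\ln\frac1\varepsilon\qquad\text{and}\qquad\ln\frac1{1-\varepsilon}+\bar k\varphi\ln(q-1).
$$

So the product decoder returns the zero labeling if $(q-1)^{\bar k\varphi}>(1-\varepsilon)/\varepsilon$, and one of the second kind if the inequality is reversed. For $q=9$ and $\varphi=1/3$, the tag error rates are as follows.

| Decoder | $\bar k$ | $\varepsilon=1/8$ | $\varepsilon=1/4$ |
|---|---|---|---|
| Order 1 (Bayes) | 1 | 0.375 | 0.417 |
| Order 2 | 2 | 0.380 | 0.750 |
| Order 2 + SR | 1.5 | 0.380 | 0.469 |
| Order 3 | 3 | 0.875 | 0.750 |
| Order 3 + SR | 2 | 0.380 | 0.750 |
| Uniform threshold | n/a | 0.395 | 0.497 |

Both the decline with the order and a partial recovery under SR appear, although all models are exact.

The product decoder is not trading tag accuracy for $n$-gram accuracy here. Take $q=3$, $\varepsilon=1/\bar k$ and $\varphi=(\log_2\bar k)/\bar k$. It returns the zero labeling, for which $R_j/n\to1-\varepsilon$. The all-ones labeling has $R_j/n\le\varepsilon+\varphi+o(1)$. Hence the decoder loses a factor of at least $(\bar k-1)/(1+\log_2\bar k)$ at every order $j\le k$.

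### 4.2 Conflict Between Two Orders

The constant $3/2$ is optimal for the class of all window losses. For the smaller class consisting of the risks $R_j$, we can show a lower bound of $4/3$.

With probability $1/3$, let all tags be 0. Otherwise let all tags be 1, except that every $k$-th tag is uniform over $Q$ further tags. Let $k$ and $Q$ be large. The optimal values of $R_1/n$ and $R_k/n$ approach $1/3$ and $2/3$.

A decoder whose expected fraction of zeros is $\theta$ has expected risks per position of at least $(1+\theta)/3$ and $1-\theta/3-1/Q$. In the limit its worse ratio is at least $\max\{1+\theta,(3-\theta)/2\}\ge4/3$. We have not determined where in $[4/3,3/2]$ the constant for this smaller class lies.

## 5 Related Work

Products of overlapping block probabilities predate [1]. Lember and Koloydenko [3] introduced them for hidden Markov models, as an interpolation between position-wise and Viterbi decoding, and studied their admissibility and computation. Kumoi [4] studies when product decoding of output codes disagrees with the Bayes decision. We know of no earlier worst-case risk ratio for (1). The stability bounds of [1, 2] concern estimation error, so Theorem 3 complements them.

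Dembczyński et al. [5] computed the worst-case additive regret between the Hamming loss and the whole-sequence loss. Wu and Zhu [6] compare the same two losses through generalization bounds. Trauger and Tewari [7] study when language-model decoders are exactly optimal for a given $n$-gram loss. The factor 2 for a posterior draw goes back to Cover and Hart [8]. Our results differ in treating all windows at once and in identifying every attainable profile.

Several ingredients come from combinatorics. The rounding function in the proof of Theorem 6 and the profile of a fixed threshold are, up to their values at the jumps, dual feasible functions of Fekete and Schepers [9]. The necessity part of Theorem 8 uses Katona's circle method [10]. It parallels the theorem of Erdős, Frankl and Katona [11] on profile vectors of intersecting families, whose extreme points have the same threshold form.

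Gluing distributions along an acyclic family goes back to Vorob'ev [12]. He starts from consistent marginals, whereas Lemma 4 starts from lower bounds that need not be consistent. Jebara [13] showed that the conflict graph of the patterns of a pairwise tree model is perfect. Eriksson et al. [14] cover aligned sequencing reads by few sequences using chain decompositions, which is close to the interval case of Theorem 6. That theorem covers all acyclic families and shows that no other family has the property.

## 6 Conclusions

High-order decoding can lose accuracy without any estimation error. For the product rule the worst-case loss is a factor $(1+o(1))L/\ln L$, and for a fixed tag set SR decoding asymptotically halves it. A uniform threshold reduces the factor to $3/2$ on all windows at once. Threshold decoding attains every profile that is possible on general structures, and quota decoding does the same on acyclic ones.

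These are worst-case statements about unconstrained labelings. They do not enforce well-formed chunks or parse trees. Nor do they explain the gains in F1 over the first-order model reported in [1], where estimation error and the choice of metric also matter.

## Appendix A. Proof

We use two known combinatorial facts.

**Theorem 10 (Brouwer and Kolen [15]; see [16]).** *If a family is not acyclic, then for some $g\ge3$ there are distinct positions $t_1,\dots,t_g$ and windows $W_1,\dots,W_g$ in the family with $W_i\cap\{t_1,\dots,t_g\}=\{t_i,t_{i+1}\}$, where $t_{g+1}=t_1$.*

**Lemma 11 (Katona [10]).** *If $\sigma\le N/2$, a pairwise intersecting family of arcs of length $\sigma$ in $\mathbb Z_N$ has at most $\sigma$ members.*

### A.1 Proofs

**Proof of Theorem 3, upper bound**

We construct a random labeling $Z$ of small expected cost. It follows $y^*$ where the posterior is nearly certain and follows posterior draws elsewhere.

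Fix $0<\eta\le1/4$, and write $b(A)=\sum_{t\in A}b_t$. Cut $[n]$ into consecutive blocks of length $k$, the last possibly shorter. Call a block $A$ *heavy* if $b(A)>\eta$, and *light* otherwise.

For each maximal run $C$ of heavy blocks, let $C^+$ be $C$ together with its at most two neighboring blocks. The event that $Y$ agrees with $y^*$ on these neighbors has probability at least $1-2\eta$. Draw $Y^C$ from $p$ conditioned on this event. Set $Z=Y^C$ on each $C$, and $Z=y^*$ on the light blocks. Then $Z$ agrees with $Y^C$ on all of $C^+$.

Let $W$ be an interval of length at most $k$. If $W$ meets a run $C$, then $W\subseteq C^+$ and $\mathbb P(Z_W=u)\le p_W(u)/(1-2\eta)$ for all $u$. With $H$ denoting entropy,

$$
\mathbb E\ln\frac1{p_W(Z)}\le\frac{H(Y_W)}{1-2\eta}\le\frac{1}{1-2\eta}\sum_{t\in W}H(Y_t).
$$

Otherwise $W$ lies within two light blocks, so $b(W)\le2\eta$ and $p_W(Z)=p_W(y^*)\ge1-b(W)$. Its cost is then at most $b(W)/(1-2\eta)$.

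Let $T$ be the union of the sets $C^+$. Each position lies in $j$ windows of order $j$, so a minimizer $\hat y$ satisfies

$$
S(\hat y)\le\mathbb E\,S(Z)\le\frac{\bar k}{1-2\eta}\Big(B+\sum_{t\in T}H(Y_t)\Big).
$$

There are at most $B/\eta$ heavy blocks. Hence $|T|\le B/c$, where $c=\eta/(3k)$. Fano's inequality and the bound $b\ln(ec/b)\le c$ give

$$
H(Y_t)\le b_t\ln\frac{eq}{b_t}\le b_t\ln\frac qc+c.
$$

Therefore

$$
S(\hat y)\le\frac{\bar k\,\big(\ln(3qk/\eta)+2\big)}{1-2\eta}\,B. \tag{4}
$$

With $\eta=1/\ln(qk)$, the right side is $(1+o(1))LB$.

Suppose $\hat y$ differs from $y^*$ at $D$ positions, so that $R_1(\hat y)\le B+D$. We may assume $D\ge1$. At each of these positions, $p_t(\hat y_t)\le b_t$. For every order, the window starting at $t$ has probability at most $p_t(\hat y_t)$. By the inequality of arithmetic and geometric means,

$$
S(\hat y)\ge\sum_t\ln\frac1{p_t(\hat y_t)}\ge D\ln\frac DB.
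$$

Together with (4), this gives $(D/B)\ln(D/B)\le(1+o(1))L$. Since $L\to\infty$, we obtain $R_1(\hat y)/B\le1+D/B\le(1+o(1))L/\ln L$. ∎

**Proof of Theorem 3, lower bound**

Put $\lambda=\ln(qk)$, $h=\lceil\sqrt\lambda\,\rceil$ and $w(\ell)=\sum_{j>\ell/2}w_j$. Note that $\ln L\le2\lambda$.

*Choice of scale.* We choose an integer $1\le\ell\le k/2$ with

$$
\ln((q-1)\ell)\ge(1-o(1))\lambda,\qquad \ell\,w(\ell)\ln L=o(L). \tag{5}
$$

If $k<2^{h+1}$, take $\ell=1$, and the second condition is immediate. Otherwise $(k/2^{h+1},k/2]$ contains $h$ powers of two. The powers of two below $2j$ sum to less than $4j$, so one of these $h$ values satisfies $\ell w(\ell)\le4\bar k/h$. For this value, $\ell w(\ell)\ln L\le8L/h$. In both cases $(q-1)\ell\ge qk/2^{h+2}$, which gives the first condition.

*The distribution.* Fix $0<\delta<1$. The sentence consists of $k$ blocks of length $\ell$, followed by $D=\lfloor(1-\delta)kL/\ln L\rfloor$ further positions. With probability $1/L$, $Y$ is the all-zero labeling $z$. Otherwise $Y$ is *ordinary*: each block has exactly one nonzero tag, with location and value uniform and independent across blocks, and the last $D$ tags equal 1.

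*The cost of $y\ne z$.* Since $k-1\ge2\ell-1$, an ordinary labeling never has $k-1$ consecutive zeros. If $y\ne z$ has $k-1$ consecutive zeros, it contains a length-$k$ window made of $k-1$ consecutive zeros and one nonzero tag. This window has probability zero, so $S(y)=\infty$.

Thus, if $y\ne z$ has finite cost, each of its length-$k$ windows comes from an ordinary labeling. In particular, $y$ has exactly one nonzero tag in each block. A window containing $r$ of these $k$ tags has probability at most $((q-1)\ell)^{-r}$. Hence

$$
S(y)\ge k\bar k\ln((q-1)\ell)\ge(1-o(1))kL.
$$

*The cost of $z$.* Every window costs at most $\ln L$. The first $k\ell$ windows of order $j$ lie within the blocks, and there are at most $D+k$ others. If $j\le\ell/2$, a window of the first kind has $p_W(z)\ge1-j/\ell$ by the union bound, so it costs at most $2j/\ell$. By (5) and $\bar k=o(L)$,

$$
S(z)\le(D+k)\ln L+2k\bar k+k\ell\,w(\ell)\ln L\le(1-\delta+o(1))kL.
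$$

So $z$ is the unique minimizer once $qk$ is large, and $R_1(z)\ge(1-1/L)D$. The labeling that is 0 on the blocks and 1 afterwards shows that $B\le k+D/L=(1+o(1))k$. The ratio is therefore at least $(1-\delta-o(1))L/\ln L$, and $\delta$ is arbitrary.

Finally, mix $p$ with a sufficiently small multiple of the uniform law. By continuity, $z$ remains the unique minimizer and the ratio changes arbitrarily little. ∎

**Proof of Lemma 4**

For a pattern $v$ on any set of positions, write $p(v)$ for its probability, with $p(v)=1$ for the empty pattern. We show by induction that after stage $t$, each pattern $v$ on each set $W\cap[t]$ is shown by points of measure at least $\Gamma(p(v))$. For $t=0$ this says $1\ge\Gamma(1)$.

Consider round $i$ of stage $t$ and a pattern $v$ on $V_i$. If $i=1$, no point has been tagged at $t$ yet. If $i>1$, then by the previous round the points showing $v$ that already carry $c$ have measure

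$$
\sum_{v'}\Gamma(p(v',c))\le\Gamma(p(v,c)),
$$

where $v'$ ranges over the extensions of $v$ to $V_{i-1}$. So no quota has been exceeded. There is also room to fill all quotas, because

$$
\sum_c\Gamma(p(v,c))\le\Gamma(p(v))\le\mathbb P(\hat Y_{V_i}=v)
$$

by superadditivity and the induction hypothesis.

Tags are never changed once given, so the claim holds at $t$ for windows containing $t$. For other windows it is inherited from stage $t-1$.

If all quotas are multiples of $1/r$, the same procedure runs on $r$ points of mass $1/r$. ∎

**Proof of Theorem 5**

(a) ⇒ (b) holds because intervals form an acyclic family.

(b) ⇒ (c). Let $x_1,\dots,x_J>0$ have sum at most 1. Take $n=2J-1$ and $W_i=[i,i+J-1]$ for $i\le J$. All these windows contain position $J$, and none contains another. Use the tags $1,\dots,J$ and $Q$ further *noise* tags.

With probability $x_i$, let $Y$ equal $i$ throughout $W_i$ and be independent uniform noise elsewhere. With the remaining probability, let $Y$ be noise everywhere.

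On $W_i$, the constant pattern $i$ has probability $x_i$. Every other pattern has probability at most $1/Q$, because each other case puts noise somewhere in $W_i$. So for large $Q$ we have $m_{W_i}=x_i$, and every decoder satisfies

$$
1-e_{W_i}\le x_i\,\mathbb P(\hat Y_J=i)+1/Q. \tag{6}
$$

Now (2) gives $\gamma(x_i)\le\mathbb P(\hat Y_J=i)+1/(Qx_i)$. Sum over $i$ and let $Q\to\infty$.

(c) ⇒ (a). Define $\Gamma(x)=\sup\{\sum_i\gamma(x_i):\sum_i x_i\le x\}$. This function is superadditive and at least $\gamma$, and it is at most 1 by (c). Applying Lemma 4 to a most probable pattern on $W$ gives (2). ∎

**Proof of Theorem 6**

Let $\mathcal W$ be acyclic. Put $\Gamma(0)=0$. For $x>0$, let $r\Gamma(x)$ be the largest integer strictly below $(r+1)x$. Then $\Gamma$ is superadditive, $\Gamma(1)=1$, and $\Gamma(x)\ge1/r$ for $x>1/(r+1)$. Lemma 4 provides the list.

If $\mathcal W$ is not acyclic, take the positions and windows of Theorem 10. Use the tag set $\mathbb Z_d$, with $d=3$ if $g=3$ and $d=2$ otherwise. Consider the $g$ constraints

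$$
y_{t_{i+1}}=y_{t_i}\quad(1\le i<g),\qquad y_{t_1}=y_{t_g}+1.
$$

They cannot all hold. To generate $Y$, drop one constraint uniformly at random, choose uniformly among the $d$ solutions of the others, and put 0 at all other positions.

Call a pattern on $W_i$ *good* if it satisfies the $i$-th constraint and is 0 outside $\{t_i,t_{i+1}\}$. There are $dg$ good patterns. Each has probability $1/\nu$, where $\nu=dg/(g-1)$ is not an integer by the choice of $d$.

For $r=\lfloor\nu\rfloor$, all good patterns have probability above $1/(r+1)$. But one labeling contains at most $g-1$ of them, and $r(g-1)<dg$. ∎

**Proof of Lemma 7**

Let $u$ be a pattern on $W$ of probability $x\le1/2$. If $t\in W$ and $y^*_t\ne u_t$, then $b_t\ge p_t(u_t)\ge x$. When $U\le G(x)$, no such position is overruled, so $\tilde Y_W=u$ implies $\hat Y_W=u$. The events $U\le G(x)$ and $\tilde Y_W=u$ are independent, which gives the bound $xG(x)$.

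Now let $u$ have probability $1-x>1/2$. Then $y^*_t=u_t$ and $b_t\le x<1/2$ for all $t\in W$. When $U>G(x)$, every position of $W$ is overruled and the output is $u$. Otherwise the output is $u$ whenever $\tilde Y_W=u$. The total probability is at least $1-G(x)+G(x)(1-x)=1-xG(x)$. ∎

**Proof of Theorem 8**

(d) ⇒ (a) ⇒ (b) is immediate.

(c) ⇒ (d). Put $G(0)=0$ and $G(x)=\sup_{0<s\le x}\gamma(s)/s$. Then $G$ is nondecreasing and $xG(x)\ge\gamma(x)$. By (3), $G\le1$ and $1-xG(x)\ge\gamma(1-x)$. Apply Lemma 7 to a most probable pattern on each window.

(b) ⇒ (c). First let $s=\sigma/N$ and $x=\xi/N$, with integers $1\le\sigma\le\xi\le N/2$.

*The construction.* Write $I(t,l)$ for the arc $\{t,\dots,t+l-1\}$ in $\mathbb Z_N$. Draw $\omega$ uniformly from $\mathbb Z_N$. On positions $t=-N,\dots,2N$, let $Y_t=1$ if $\omega\in I(t,\xi)$ and $Y_t=0$ otherwise. For $a=0,\dots,N-1$, define two events, each of which forces a pattern.

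- $E_a=\{\omega\in I(a,\sigma)\}$ has probability $s$. It forces ones on $[a+\sigma-\xi,\,a]$ and zeros on $[a+\sigma,\,a+N-\xi]$.
- $F_a=\{\omega\notin I(a,\xi)\}$ has probability $1-x$. It forces zeros at $a-N$ and $a$.

For each of these $2N$ events, append a private position to the sentence. Its tag is 0 when the event occurs, and is otherwise uniform over $Q\ge N$ noise tags. The window of an event consists of its forced positions and its private position, so it is a union of at most three intervals.

On this window, the forced pattern with private tag 0 has the probability of the event. Every other pattern has probability at most $1/Q$. As in (6), a decoder satisfying (2) must output the pattern of $E_a$ with probability at least $\gamma(s)-N/Q$, and that of $F_a$ with probability at least $\gamma(1-x)-N/Q$.

*The patterns in one labeling.* Fix a labeling. Let $\mathcal E$ and $\mathcal F$ be the sets of indices $a$ for which it shows the pattern of $E_a$ and of $F_a$, respectively.

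Suppose $a<a'$ lie in $\mathcal E$ and the arcs $I(a,\sigma)$ and $I(a',\sigma)$ are disjoint. Then $\sigma\le a'-a\le N-\sigma$, so

$$
a+\sigma\le a'\qquad\text{and}\qquad a'+\sigma-\xi\le a+N-\xi.
$$

The zero interval of $E_a$ and the one interval of $E_{a'}$ are nonempty, and these inequalities say that they meet. This is impossible. Hence the arcs indexed by $\mathcal E$ pairwise intersect, and Lemma 11 gives

$$
|\mathcal E|\le\sigma. \tag{7}
$$

Next let $\mathcal E'=\{a-i \bmod N:\ a\in\mathcal E,\ 0\le i\le\xi-\sigma\}$. If $a'\in\mathcal E'$, the labeling has a 1 at $a'$ or at $a'-N$, so $a'\notin\mathcal F$. A nonempty proper subset of $\mathbb Z_N$ grows when it is united with its shift by one. For nonempty $\mathcal E$, this fact and (7) give

$$
|\mathcal E'|\ge|\mathcal E|+\xi-\sigma\ge\frac\xi\sigma|\mathcal E|.
$$

Thus, whether or not $\mathcal E$ is empty,

$$
\frac\xi\sigma|\mathcal E|+|\mathcal F|\le N. \tag{8}
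$$

Take expectations in (7) and (8), divide by $N$, and let $Q\to\infty$. This proves (3) for rational $s$ and $x$.

*Real arguments.* The bound $\gamma(s)\le s$ extends by monotonicity. For $s<x$, choose rationals $s\le s'\le x'\le x$. Monotonicity gives $(x'/s')\gamma(s)+\gamma(1-x)\le1$, and we let $s'\to s$ and $x'\to x$. For $s=x$, the second inequality of (3) follows from Theorem 5, since (b) includes families of intervals. ∎

**Proof of Corollary 9**

Write $m=m_W$ and apply Lemma 7 with $G(b)=2b$. If $m\le1/2$, then $e_W\le1-2m^3$, and

$$
\tfrac32(1-m)-(1-2m^3)=\tfrac12(m+1)(2m-1)^2\ge0.
$$

If $m=1-x>1/2$, then

$$
e_W\le1-(1-x)(1-2x^2)=x\big(1+2x(1-x)\big)\le\tfrac32x.
$$

For optimality, use (6) with $J=2$ and $x_1=x_2=1/2$. Both windows have Bayes error $1/2$. On one of them the error is at least $3/4-1/Q$, and for a deterministic decoder it is at least $1-1/Q$.

For estimated models, let $u$ be a most probable pattern on $W$, and put $\theta=\max\{m,1-m\}$. If $\tau>\theta+\delta$, no tag that contradicts $u$ is imposed. If $m>1/2$ and $\tau<\theta-\delta$, every tag of $u$ is imposed. Hence $u$ is output with probability at least

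$$
\big(2(1-\theta)-2\delta\big)_+\,(m-\delta)_+\ +\ \mathbf 1[m>1/2]\,(2\theta-1-2\delta).
$$

At $\delta=0$ this is the bound of Lemma 7 used above, and in general it is smaller by at most $5\delta$. ∎
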